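# A Sharp Threshold for Orienting Feedback Loops with Weak Genetic Perturbations in Locally Tree-Like Gene Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Reversing a feedback loop in a linear gene network leaves the distribution of expression unchanged. Logsdon and Mezey removed this ambiguity by requiring a strong *cis*-expression Quantitative Trait Locus (*cis*-eQTL) for every gene. We determine how much *cis* signal is needed when no single *cis*-eQTL can be detected reliably. We consider linear Gaussian networks with independent errors, bounded degree and few short cycles, in which genes that share an equation have nearly uncorrelated loci. The structural equations and the distributions of the *cis* effects are known, and the orientations carry any prior of product form. We prove that a single number $\rho^*$, a constrained Perron root of a weighted non-backtracking matrix, governs recovery. If $\rho^*<1$, all but a vanishing fraction of the network can be oriented in polynomial time. If $\rho^*>1$, no method can do so. The graph need not be random, regular or an expander. When every gene has $d\ge2$ regulators, $d$ targets and a *cis*-eQTL with expected z-score $\theta$, and the prior is uniform, the threshold is $\theta^2=4\log d$, however many genes there are. Under further girth and conditioning assumptions, linear programming attains this threshold with unknown equations, from $n\gg\log p$ samples of $p$ genes.

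## Author Summary

Network reconstruction from natural variation usually begins by discarding genes whose local genetic effect is not significant. For the purpose of orienting feedback loops, this discards useful evidence. Reversing a long loop changes the interpretation of many loci at once, so their weak signals add up. Against this stands the number of loops that could be reversed. For large sparse linear networks with few short cycles, we find the exact point at which the evidence wins.

## Introduction

Directed cyclic networks with very different edges can be statistically indistinguishable [1–3]. Logsdon and Mezey [4] asked which genetic perturbations suffice to separate them. They showed that one perturbation per gene leaves only reversals of cycles undetermined, and that knowing each perturbation's target removes these too. Later methods also rely on a dedicated perturbation for each gene [5,6]. In practice the requirement is severe. In the yeast analysis of [4], 262 of 5,727 genes had a significant *cis*-eQTL, and 35 remained after filtering for linkage. We ask what a sufficient set of perturbations is when the perturbations are individually too weak to detect.

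The networks related by cycle reversal correspond to the perfect matchings of a bipartite graph [2,7]. Choosing among them from weak evidence is therefore a planted matching problem [8–10]. Ding, Wu, Xu and Yang [11] proved the sharp threshold $\sqrt d\,\beta=1$ for this problem on an Erdős–Rényi graph of mean degree $d$, where $\beta$ is a Bhattacharyya coefficient. Their impossibility proof joins favorable paths into cycles by sprinkling fresh random edges, as does later work on planted cycles [12]. A given network has no such edges to offer. Counting paths is also not enough, since an acyclic network can have many long paths and no ambiguity at all.

We obtain the threshold for every bounded-degree, locally tree-like graph, with unequal signal strengths and any product-form prior. Two ideas make this possible. First, we never close paths into cycles. We compare the true model with one in which a few genes are unmatched, and use the nonnegativity of relative entropy. Second, we prove that a weighted random perfect matching of any such graph is locally a Markov field.

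The proofs use the Schrijver–Gurvits permanent inequality [13,14], concavity of the Bethe entropy [15], correlation decay for matchings [16], pinning [17], and a weighted second moment argument in the style of Lyons [18]. Related entropy estimates appear in [19,20], and an analogous threshold is known for cycle codes [21].

## Results

### The gene expression network model

We use the model of [4] for $n$ individuals and $p$ genes,

$$\mathbf Y\boldsymbol\Lambda=\mathbf X\mathbf B+\mathbf E. \tag{1}$$

Here $\boldsymbol\Lambda$ is invertible with unit diagonal, $\mathbf B=\operatorname{diag}(b_j)$ holds the *cis* effects, and the errors are independent Gaussians with variances $\sigma_j^2$. The genotype columns satisfy $\|x_j\|^2=n$. The strength of perturbation $j$ is its expected z-score $\theta_j=\sqrt n\,b_j/\sigma_j$.

We call the columns $\gamma_k$ of $\boldsymbol\Gamma=\boldsymbol\Lambda\operatorname{diag}(1/\sigma_j)$, listed in arbitrary order and with arbitrary signs, the *equations*. The bipartite graph $H$ joins gene $j$ to equation $k$ when $\gamma_{jk}\ne0$.

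An *orientation* is a perfect matching $\pi$ of $H$. It defines a network by solving each equation for its matched gene. Any two orientations differ by reversals of cycles, and when $\mathbf B=0$ they give the same distribution. *Recovery* means that the expected number of genes matched to the wrong equation is $o(p)$. For the networks considered here, this is equivalent to getting all but $o(p)$ directed edges right.

Each $\theta_j$ has a known law $\Pi_j$. This may be a point mass, may leave the sign uncertain, or may put most of its mass at zero. For an edge $e=(j,k)$ of $H$ define

$$Z_e=\operatorname{sign}(\gamma_{jk})\frac{x_j^{\mathsf T}\mathbf Y\gamma_k}{\sqrt n},\qquad W_j(z)=\int e^{\theta z-\theta^2/2}\,\Pi_j(d\theta),\qquad \beta_j=\int\sqrt{W_j}\,\varphi, \tag{2}$$

where $\varphi$ is the standard normal density. We write $W_e=W_j(Z_e)$ and $\beta_e=\beta_j$. A known effect has $\beta_j=e^{-\theta_j^2/8}$.

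### The threshold

Let $\pi$ have a prior $\mu(\pi)\propto\prod_{e\in\pi}a_e$ with weights $a_e\ge0$. Equal weights express ignorance. Other weights can encode beliefs about coefficient sizes, or assignments already settled by strong *cis*-eQTL. Put

$$q_e=\mu(e\in\pi),\qquad v_e=q_e(1-q_e),\qquad \omega_e=\beta_e\sqrt{\frac{q_e}{1-q_e}}.$$

An *arc* is an edge with $0<q_e<1$ together with a direction, and $\bar e$ is the reverse of $e$. Write $e\to f$ if $f$ starts where $e$ ends and $f\neq\bar e$.

A *circulation* is a probability distribution $\nu(e,f)$ on such pairs whose two marginals are equal. We write $\nu(e)$ for this marginal. A circulation defines a stationary Markov chain on arcs. It is *$K$-spread* if $\nu(e)\le Kv_e/p$ for every arc. Define

$$\Phi(\nu)=\sum_{e\to f}\nu(e,f)\log\frac{\omega_e\,\nu(e)}{\nu(e,f)},\qquad \log\rho^*=\sup_K\ \limsup_{p\to\infty}\ \max_{\nu\ K\text{-spread}}\Phi(\nu), \tag{3}$$

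with $\max\emptyset=-\infty$. The inner maximization is a convex program. Without the spread constraint, its value would be the logarithm of the Perron root of the matrix $(\omega_e1\{e\to f\})$. The constraint ignores ambiguity confined to a negligible part of the network.

Under assumptions (A1)–(A3) of the Methods, and with the equations known, the "Threshold" Theorem states that **recovery is possible if $\rho^*<1$ and impossible if $\rho^*>1$**. A single draw from the posterior succeeds when $\rho^*<1$. The posterior is a weighted distribution on bipartite perfect matchings, so it can be sampled approximately in polynomial time [22].

### The algorithm

The following procedure needs neither a prior on orientations nor known equations.

**Step 1: Estimation of the equations.** Estimate $\boldsymbol\Omega=\boldsymbol\Gamma\boldsymbol\Gamma^{\mathsf T}$ by the CLIME linear program [23] with tuning parameter $\lambda=(\log p/n)^{1/4}$. Discard entries smaller than $\sqrt\lambda$ in absolute value. Take each maximal clique of the resulting graph as the support of one equation $k$. Solve $\Omega_{ij}=\gamma_{ik}\gamma_{jk}$ for its coefficients, using $\gamma_{ik}^2=\Omega_{ij}\Omega_{ih}/\Omega_{jh}$ for distinct $i,j,h$ in the clique.

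**Step 2: Scoring of all loci.** Compute $W_e$ from (2) for every edge. No locus is screened out.

**Step 3: Orientation.** Find the perfect matching that maximizes $\sum_e\log W_e$. This is a linear program.

Let $M_{ij}=\beta_i^2$ if gene $i$ regulates gene $j$ in the true network, and $M_{ij}=0$ otherwise. Theorem 1 shows that the algorithm succeeds when the spectral radius of $\mathbf M$ stays bounded below one. Step 1 needs the extra conditions stated there.

### Regular networks

Suppose that every gene has $d\ge2$ regulators and $d$ targets, that $\beta_j=\beta$, and that the prior is uniform. Under (A1)–(A3) the threshold is $d\beta^2=1$, and Step 3 attains it.

For a common known effect, this reads $\theta^2=4\log d$. When $d=2$, an expected z-score of 1.67 per gene suffices, whereas Bonferroni significance requires about $\sqrt{2\log p}$.

Suppose instead that each gene has a *cis* effect only with probability $r$. Then $\beta^2\ge1-r$, and $\beta^2$ approaches $1-r$ as the effect grows. Recovery is therefore impossible for $r<1-1/d$. It is possible for $r>1-1/d$ with a large enough fixed effect.

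## Discussion

For orienting loops, the sufficiency of a set of perturbations is a collective property, measured by $\rho^*$. For known effects, (3) shows that $\log\rho^*$ is a convex function of the $\theta_j^2$, so strong perturbations in one place can be traded against weak ones elsewhere. Linkage is restricted only between genes that share an equation.

The "Threshold" Theorem also applies to planted matchings in general. Suppose each edge independently carries an observation with law $P_e$ if it is planted and $Q_e$ otherwise. The proof applies unchanged whenever (A1) holds, $P_e$ and $Q_e$ are mutually absolutely continuous, and $\beta_e=\int\sqrt{dP_e\,dQ_e}$ is bounded away from zero. The result complements [11], which treats random graphs of unbounded degree and also describes the behavior near the threshold.

We do not decide the case $\rho^*=1$. Our assumptions exclude hubs of unbounded degree, abundant short motifs and hidden confounders. Like [4], we do not impose dynamical stability. If every loop gain is known to be below one in absolute value, the equations alone determine the orientation, as exploited in [24]. A weaker preference for one orientation can be expressed through the prior, and the Corollary below gives the resulting threshold for regular networks.

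## Methods

### The network model

All limits are taken as $p\to\infty$. We assume the following.

**(A1)** The degrees of $H$ are at most a constant $\Delta$. For every fixed $L$, the graph $H$ has $o(p)$ cycles of length at most $L$.

**(A2)** The $\theta_j$ are independent of each other and of $\pi$. Their laws $\Pi_j$ are known and supported in a fixed bounded interval.

**(A3)** The genotypes are fixed, and $\max|x_i^{\mathsf T}x_j|/n\to0$, where the maximum is over distinct genes that share an equation.

We write $\operatorname{Ent}$ for Shannon entropy, $\operatorname{KL}$ for relative entropy and $\operatorname{TV}$ for total variation distance. For edge weights $w$ and an edge set $\sigma$, we write $w(\sigma)=\prod_{e\in\sigma}w_e$.

### Likelihood and equivalence

For a matching $\sigma$, not necessarily perfect, define a law $P_\sigma$ for $\mathbf Y$ as follows. The vectors $\mathbf Y\gamma_k$ are independent and standard normal, except that $\operatorname{sign}(\gamma_{jk})\theta_jx_j/\sqrt n$ is added when $(j,k)\in\sigma$. For a perfect matching this is model (1). Three facts follow from the Gaussian density and (A2)–(A3).

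**(L1)** $dP_\sigma/dP_\emptyset=W(\sigma)$.

**(L2)** Uniformly over edge sets $F$ of bounded size, the law of $(Z_e)_{e\in F}$ given $\pi$ is within $o(1)$ in TV of a product law. In that product law, $Z_e$ has density $W_j\varphi$ if $e\in\pi$ and $\varphi$ otherwise.

**(L3)** The $\beta_j$ are at most one and bounded away from zero. Under the tilted density $\sqrt{W_j}\,\varphi/\beta_j$, the second moment of $\log W_j$ is uniformly bounded.

The "Threshold" Theorem uses the data only through these facts. They also hold for the general observations described in the Discussion. There the moment bound follows from the boundedness of $t^2e^{-|t|/2}$.

### "Threshold" theorems

We begin with the guarantee for the algorithm. Part (a) is the usual first moment argument, as in [11].

**Theorem 1:** Assume (A1)–(A3), fix the true orientation, and suppose that the spectral radius of $\mathbf M$ is at most a constant $\rho<1$.

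(a) With the equations known, Steps 2–3 achieve recovery.

(b) Suppose also that $H$ has no cycles of length 4 or 6 and that every equation involves at least three genes. Suppose that the nonzero $|\gamma_{jk}|$ lie in $[1/C,C]$, that the columns of $\boldsymbol\Gamma^{-1}$ have $\ell_1$ norm at most $C$, and that $n/\log p\to\infty$. Then Steps 1–3 achieve recovery with the equations unknown.

**Proof of Theorem 1:** (a) The equations contribute independently to the likelihood. An equation moved from gene $j$ to gene $i$ contributes to $E\sqrt{W(\pi')/W(\pi)}$ a factor equal to the Bhattacharyya coefficient of its two laws. By (L2)–(L3), this factor is $\beta_i\beta_j(1+o(1))$.

The $N(\pi')$ genes moved by $\pi'$ form disjoint directed cycles of the true network. Choose $t>0$ with $e^{2t}\rho<1$. For large $p$,

$$\sum_{\pi'}e^{tN(\pi')}E\sqrt{W(\pi')/W(\pi)}\le\exp\sum_{k\ge2}\frac{e^{2tk}\operatorname{tr}\mathbf M^k}{k}=e^{o(p)}.$$

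The last step uses $\operatorname{tr}\mathbf M^k\le p\rho^k$, and $\operatorname{tr}\mathbf M^k=o(p)$ for fixed $k$ by (A1). Fix $\delta>0$. By Markov's inequality, with probability tending to one,

$$\log W(\pi')\le\log W(\pi)-t\delta p\quad\text{whenever }N(\pi')\ge\delta p. \tag{4}$$

This proves (a).

(b) Given the $\theta_j$, each column $Y_i$ has a mean of bounded Euclidean norm and entries of bounded variance. Hence $\mathbf Y^{\mathsf T}\mathbf Y/n$ is entrywise within $O_P(\sqrt{\log p/n})$ of $\boldsymbol\Omega^{-1}$.

Let $\|\boldsymbol\Omega\|_1$ be the largest absolute column sum of $\boldsymbol\Omega$, which is bounded. If $\lambda$ is at least $\|\boldsymbol\Omega\|_1$ times the entrywise error of the sample covariance, then CLIME has entrywise error at most $4\|\boldsymbol\Omega\|_1\lambda$ [23, Theorem 6].

The girth condition makes each nonzero off-diagonal $\Omega_{ij}$ a single product $\gamma_{ik}\gamma_{jk}$. It also makes the maximal cliques exactly the supports of the equations. So Step 1 finds $H$ with probability tending to one, and finds the equations up to sign with uniform error $o_P(1)$.

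Now $E|x_j^{\mathsf T}Y_i|/\sqrt n=O(1)$, and the functions $\log W_j$ are uniformly Lipschitz. The total error in the scores $\log W_e$ is therefore $o_P(p)$. The margin in (4) absorbs this error. ∎

We next study the prior. For a probability vector $y$, let

$$s(y)=\sum_i\big[-y_i\log y_i+(1-y_i)\log(1-y_i)\big].$$

For a doubly stochastic array $y$ on the edges of $H$, let $S(y)$ be the same sum taken over all edges. Thus $S(y)=\frac12\sum_u s(y_u)$, where $y_u$ lists the entries at vertex $u$.

The Schrijver–Gurvits inequality [13,14] states that $\log\operatorname{per}(a)\ge\sum_e y_e\log a_e+S(y)$ for every nonnegative matrix $a$ and doubly stochastic $y$. Taking $y=q$ gives

$$\operatorname{Ent}(\mu)\ge S(q). \tag{5}$$

Concavity of $s$ is due to Vontobel [15]. We also need its equality case.

**Lemma 1:** The function $s$ is concave. If a random probability vector $y'$ has a mean $y$ with at least three positive entries, and $Es(y')=s(y)$, then $y'=y$ almost surely.

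**Proof of Lemma 1:** The function $s$ is continuous and vanishes on vectors with at most two positive entries. It therefore suffices to show that its Hessian is negative definite inside each face with at least three entries.

In a direction $h$ with $\sum h_i=0$, the Hessian is $\sum h_i^2(2y_i-1)/(y_i(1-y_i))$. If all $y_i\le\frac12$, at most one coefficient vanishes, and the claim follows.

Suppose $y_1>\frac12$, and put $g(t)=t(1-t)/(1-2t)$. Since $g(t)/t$ is strictly increasing, $\sum_{i>1}g(y_i)<g(1-y_1)$. Cauchy–Schwarz then gives $h_1^2/g(1-y_1)<\sum_{i>1}h_i^2/g(y_i)$ for $h\neq0$, as required. ∎

Let $F$ be a tree, with numbers $y_e\ge0$ summing to at most one at each vertex. Let $T_F(y)$ be the law of the random matching of $F$ that has marginals $y$ and in which the two sides of each edge are independent given the state of that edge. This law is continuous in $y$.

For weights $w$, let $\mathcal Z(w)=\sum_\sigma w(\sigma)$, summed over all matchings, perfect or not. Let $\mu_w(\sigma)=w(\sigma)/\mathcal Z(w)$.

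**Lemma 2:** Assume (A1).

(a) Fix $k$ and an upper bound on the weights. For all but $o(p)$ subtrees $F$ with at most $k$ edges, the marginal of $\mu_w$ on $F$ is within $o(1)$ in TV of some $T_F(y)$. This holds uniformly in $w$.

(b) Fix $0<\eta<\frac12$. For doubly stochastic $y$, put $z=(1-\eta)y$ and $w_e=z_e(1-z_e)/\eta^2$. Then, uniformly in $y$,

$$\log\mathcal Z(w)-\sum_e y_e\log w_e\le S(y)+3\eta p+o(p).$$

**Proof of Lemma 2:** We use the correlation decay argument of [16]. For a subgraph $G$, the ratio $r_G(u)=\mathcal Z_{G-u}/\mathcal Z_G$ satisfies

$$r_G(u)=\Big(1+\sum_{u'}w_{uu'}\,r_{G-u}(u')\Big)^{-1}.$$

If the weights are at most $\bar w$, this recursion contracts the sup norm of $\log r$ by the factor $\Delta\bar w/(1+\Delta\bar w)$. So the ball of radius $L$ around $u$ determines $r_G(u)$ up to a factor that tends to one as $L\to\infty$.

(a) Let $G$ be $H$ without the edges of $F$. The probability of a pattern $\sigma$ on $F$ is proportional to $w(\sigma)\mathcal Z_{G-V(\sigma)}/\mathcal Z_G$. For all but $o(p)$ choices of $F$, the distances in $G$ between the vertices of $F$ tend to infinity. The ratio of partition functions is then $(1+o(1))\prod_{u\in V(\sigma)}r_G(u)$. A product-weight law on the matchings of a tree has the form $T_F(y)$.

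(b) For $0\le t\le1-\eta$, let $w_e(t)=ty_e(1-ty_e)/(1-t)^2$. On a tree neighborhood the recursion has an explicit solution. It equals $1-t$ at the root, and $(1-t)/(1-ty_e)$ at a vertex entered through $e$. Therefore

$$\frac{d}{dt}\log\mathcal Z(w(t))=\sum_e w_e'(t)\frac{(1-t)^2}{1-ty_e}+o(p)=\frac{2p}{1-t}-\sum_e\frac{y_e}{1-ty_e}+o(p).$$

Integration gives $\log\mathcal Z(w)=\sum_e\log(1-z_e)-2p\log\eta+o(p)$. The left side of (b) thus equals

$$-\sum_e y_e\log y_e+\sum_e(1-y_e)\log(1-z_e)-p\log(1-\eta)+o(p).$$

Finally, use $(1-y_e)\log\frac{1-z_e}{1-y_e}\le\eta y_e$ and $-\log(1-\eta)\le2\eta$. ∎

Let $\mu'$ be any law on perfect matchings, with marginals $y$. Then $\operatorname{KL}(\mu'\|\mu_w)$ is the left side of (b) minus $\operatorname{Ent}(\mu')$. Since relative entropy is nonnegative and $\eta$ is arbitrary,

$$\operatorname{Ent}(\mu')\le S(y)+o(p)\quad\text{uniformly in }\mu'. \tag{6}$$

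When $w$ is built from $y=q$, inequality (5) gives

$$\operatorname{KL}(\mu\|\mu_w)\le3\eta p+o(p). \tag{7}$$

**Theorem 2:** Assume (A1), and fix $k$ and $\kappa>0$. Let $\mu_F$ be the marginal of $\mu$ on $F$. Then

$$\sum_F\operatorname{TV}\big(\mu_F,T_F(q)\big)=o(p),$$

where the sum is over subtrees with at most $k$ edges, all of which have $q_e\ge\kappa$.

**Proof of Theorem 2:** Fix a small $t_0$, set $\eta=t_0^{k+3}$, and take $w$ as in (7). Let $U$ contain each edge independently with probability $t$. Let $q^U$ be the vector of marginals of $\pi$ given its restriction $\pi_U$.

*The conditional law is nearly Markov.* The function $D(U)=\operatorname{KL}(\mu_U\|(\mu_w)_U)$ is increasing in $U$ and is at most $4\eta p$ for large $p$. By differentiating $E\,D(U)$ in $t$, we find $t\in[t_0,2t_0]$ with

$$\sum_eE[D(U\cup e)-D(U)]\le4\eta p/t_0.$$

Add the edges of $F$ to $U$ one at a time. Conditioning $U$ to contain the earlier ones costs a factor of at most $t_0^{-k}$. Each edge lies in boundedly many $F$, so

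$$\sum_FE[D(U\cup F)-D(U)]=O(t_0^2p).$$

Each term is the expected relative entropy between the conditional laws of $\mu$ and $\mu_w$ on $F$, given $\pi_U$. By Pinsker's inequality, their expected TV distances sum to $O(t_0p)$.

The set $U$ misses $F$ with probability $1-O(t_0)$. In that case, conditioning $\mu_w$ amounts to setting some weights to zero, so Lemma 2(a) applies. By uniform continuity of $T_F$, and after averaging over $(U,\pi_U)$,

$$\lim_{t_0\to0}\limsup_p\frac1p\sum_F\operatorname{TV}\big(\mu_F,E\,T_F(q^U)\big)=0. \tag{8}$$

*The conditioning can be removed.* By (6) and (5),

$$E\,S(q^U)\ge\operatorname{Ent}(\mu)-2t_0\Delta p-o(p)\ge S(q)-2t_0\Delta p-o(p).$$

So the nonnegative Jensen gaps $s(q_u)-Es(q^U_u)$ sum to $O(t_0p)$.

We claim that $E\,T_F(q^U)=T_F(q)$ if the gaps vanish at all vertices of $F$. At an interior vertex of $F$ where $q$ has at least three positive entries, Lemma 1 gives $q^U_u=q_u$. At any other interior vertex, both $q_u$ and $q^U_u$ are supported on the two edges of $F$ there.

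If a vertex of the first kind exists, the equality $q^U=q$ therefore propagates through $F$. If none exists, $F$ is a path with only two possible patterns, and $T_F(q^U)$ is affine in $q^U$. This proves the claim.

There are finitely many local shapes. For each, the possible laws of $q^U$ near $F$ whose means are at least $\kappa$ on $F$ form a compact set. Hence small gaps force $E\,T_F(q^U)$ to be uniformly close to $T_F(q)$. Combining this with (8) and letting $t_0\to0$ proves the theorem. ∎

Let $P^\circ$ be the *ideal law* on a subtree $F$. Under it, the matching has law $T_F(q)$ and the scores have the product law of (L2). By Theorem 2 and (L2), the TV distances between the true and ideal laws sum to $o(p)$ over the subtrees in that theorem.

Call an arc *forward* if it runs from a gene to an equation, and *backward* otherwise. Set $\epsilon_e=-1$ for forward arcs and $\epsilon_e=1$ for backward arcs. For a directed simple path $J$, let $\mathcal A_J$ be the event that its forward arcs are in $\pi$ and its backward arcs are not. If $J$ has at least two arcs, or is a single forward arc, then

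$$P^\circ(\mathcal A_J)=\prod_{\text{forward}}q_e\Big/\prod_{\text{interior backward}}(1-q_e). \tag{9}$$

Define the *gain* of $J$ by

$$G(J)=\sum_{e\in J}\epsilon_e\log(v_eW_e).$$

Let $m(J)=\sum_{e\in J}m(e)$ be its mean when the scores have the tilted densities of (L3). Note that $m(\bar e)=-m(e)$.

A $K$-spread circulation gives mass at most $2\Delta K\kappa$ to the arcs with $v_e<\kappa$. Consequently $\log v_e$, $\log\omega_e$ and $m(e)$ have uniformly bounded moments of every order under it. So does $\log\nu(f\mid e)$, because degrees are bounded. We write $\nu(I)$ for the probability that the stationary chain follows the path $I$.

**Lemma 3:** Suppose $\rho^*>1$. Then there are constants $K,\alpha,c>0$, a subsequence of $p$, and $K$-spread circulations $\nu$ with the following property. Fix $\zeta>0$, then any large odd $\ell$, and then any large $p$ in the subsequence. With probability at least $c$, the first $\ell$ arcs of the chain form a simple path that begins with a forward arc and satisfies

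$$v_e\ge e^{-\zeta\ell},\qquad |m(I)|\le\zeta\ell,\qquad \nu(I)\le\frac Kp\,\omega(I)\,e^{\zeta\ell-\alpha|I|} \tag{10}$$

for each of its edges $e$ and subpaths $I$.

**Proof of Lemma 3:** Choose $K$-spread circulations with $\Phi$ bounded below by a positive constant along a subsequence. The function $\Phi$ is concave and invariant under reversal. So we may assume $\nu(e,f)=\nu(\bar f,\bar e)$.

Let $V$ be the sum of $v_e$ over all arcs. Then $p/K\le V\le2p$, so $q_eq_f/V$ is a symmetric $K$-spread circulation. After mixing in a small fixed amount of it, we have

$$\Phi(\nu)\ge\alpha>0,\qquad\nu(e,f)\ge c_1q_eq_f/p$$

for a constant $c_1>0$.

Let $(e_i)_{i\in\mathbb Z}$ be the stationary chain, and let $\chi_i=-\log\nu(e_{i+1}\mid e_i)$. Pass to a subsequence along which the process $(\epsilon_{e_i},\log v_{e_i},\log\omega_{e_i},m(e_i),\chi_i)_i$ converges in law. Its moments converge too. In the stationary limit, let $\bar m$, $\bar\chi$ and $\Xi$ be the ergodic averages of $m$, $\chi$ and $\log\omega+\chi$.

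We have $E\,\Xi\ge\alpha$. Also $\Xi\le\bar\chi$, because $q_e+q_f\le1$ implies $\omega_e\omega_f\le1$ for consecutive arcs. The main point is that

$$\bar m=0\quad\text{almost surely on }\{\bar\chi>0\}. \tag{11}$$

To prove this, let $A^+$ and $A^-$ be the averages of $m(e_i)$ over $1\le i\le L$ and over $-L\le i\le-1$. Let $g(e)=E[A^+\mid e_0=e]$. By symmetry, $E[A^-\mid e_0=e]=-g(\bar e)$.

Write $\approx$ when a difference tends to zero in $L^2$ as first $p$ and then $L$ tend to infinity. The mean ergodic theorem gives $A^+\approx A^-$. These two averages are independent given $e_0$, so each is close to its conditional mean. A shift by one step changes $A^+$ by $O(1/L)$ in $L^2$. Hence

$$A^+\approx g(e_0)\approx-g(\bar e_0),\qquad g(e_0)\approx g(e_1). \tag{12}$$

Fix $\kappa>0$. Call $e$ *branching* if it is one of three arcs $e,e',e''$ that end at the same vertex and all have $q\ge\kappa$. For such an arc,

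$$2g(e)=[g(e)-g(\bar e')]+[g(\bar e')-g(e'')]+[g(e'')-g(\bar e)]+[g(\bar e)+g(e)].$$

The first three brackets compare the two arcs of a transition of mass at least $c_1\kappa^2/p$. Also $c_1\kappa^2/p\le\nu(e)\le K/p$. Squaring, summing over $e$ and using (12) gives $A^+1\{e_0\text{ branching}\}\approx0$.

If $e_0$ is not branching and $q_{e_0}\ge\kappa$, at most one of its successors has $q\ge\kappa$. Arcs with $q<\kappa$ have total mass $O(\kappa)$. Fano's inequality therefore gives

$$E[\chi_0;\ e_0\text{ not branching}]=O(\kappa\log(1/\kappa)).$$

Letting $p\to\infty$, $L\to\infty$ and $\kappa\to0$ in turn yields $E[\min(|\bar m|,1)\chi_0]=0$. Since $\bar m$ is shift invariant, (11) follows.

The invariant event $\{\Xi\ge\alpha,\ \bar m=0\}$ thus has positive probability. Arcs alternate in direction, so the first arc is forward on half of this event. On it, the partial sums up to time $\ell$ differ uniformly from their linear trends by $o(\ell)$, and the individual terms are uniformly $o(\ell)$.

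Now $\nu(I)\le(K/p)\exp(-\sum\chi_i)$, where the sum is over the transitions of $I$. So (10) follows from finitely many strict inequalities on the process. For large $\ell$, these hold in the limit with probability bounded below independently of $\zeta$, and they pass to large $p$ by weak convergence. Finally, only $o(p)$ walks of length $\ell$ fail to be simple, and each has mass at most $K/p$. ∎

**"Threshold" Theorem:** Assume (A1)–(A3). Let the equations be known, and let $\pi$ be drawn from any product-form prior $\mu$.

(i) If $\rho^*<1$, a draw from the posterior misassigns $o(p)$ genes in expectation.

(ii) If $\rho^*>1$, there is $c'>0$ such that, for infinitely many $p$, every estimator misassigns at least $c'p$ genes in expectation.

**Proof of the "Threshold" Theorem, part (i):** Let $\pi'$ be a posterior draw. Suppose that $N=E|\pi\triangle\pi'|\ge\delta p$ along a subsequence. We show that $\rho^*\ge1$.

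Direct the cycles of $\pi\triangle\pi'$ so that their forward arcs belong to $\pi$. Let $Q(J)$ be the probability that the walk $J$ follows these cycles. Then $Q/N$ is the law of a stationary sequence of arcs. Let $\nu$ be its two-arc marginal.

Given the data, $\pi$ and $\pi'$ are independent and identically distributed. Jensen's inequality therefore gives $Q(e)\le v_e$, so $\nu$ is $(1/\delta)$-spread.

Fix $\ell\ge2$. For a simple path $J$ of length $\ell$, with reverse $\bar J$ and scores $Z_J$,

$$Q(J)\le E\sqrt{P(\mathcal A_J\mid\mathbf Y)P(\mathcal A_{\bar J}\mid\mathbf Y)}\le E\sqrt{P(\mathcal A_J\mid Z_J)P(\mathcal A_{\bar J}\mid Z_J)}.$$

Under the ideal law, the last expression equals $\sqrt{P^\circ(\mathcal A_J)P^\circ(\mathcal A_{\bar J})}\prod_{e\in J}\beta_e$. By (9), this is at most $\omega(J)$. Passing to the true law changes the expression by $O(\sqrt{\operatorname{TV}})$.

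Hence $\sum_J(Q(J)-\omega(J))_+=o(p)$, where the sum is over simple paths with all $v_e\ge\kappa$. The remaining walks have mass $O(\ell\kappa)+o(1)$ under $Q/N$, and $\kappa$ is arbitrary. So a walk $J$ drawn from $Q/N$ satisfies $Q(J)\le2\omega(J)$ with probability tending to one.

Since $Q\le1$ and $\log\omega(J)$ has bounded second moment, it follows that

$$\operatorname{Ent}(J)=\log N-E\log Q(J)\ge\log(\delta p/2)-\ell\sum_e\nu(e)\log\omega_e-o(1).$$

On the other hand, $\operatorname{Ent}(J)\le\log(2\Delta p)+\ell\operatorname{Ent}(e_2\mid e_1)$. Together these give

$$\Phi(\nu)\ge-\ell^{-1}\log(4\Delta/\delta)-o(1).$$

As $\ell$ is arbitrary, $\rho^*\ge1$. ∎

**Proof of the "Threshold" Theorem, part (ii):** Take $K,\alpha,c$ and $\nu$ from Lemma 3. For a large odd $\ell$, set

$$\zeta=\alpha/11,\qquad\tau=e^{-3\zeta\ell},\qquad\eta=e^{-4\zeta\ell},$$

and take $w$ as in (7).

*Comparison with imperfect matchings.* By (L1), the true density of the data with respect to $P_\emptyset$ is $\sum_{\pi'}\mu(\pi')W(\pi')$. The ratio $\mathcal Z(wW)/\mathcal Z(w)$ is another probability density, so its expected logarithm is no larger. Bayes' formula and (7) then give

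$$\operatorname{Ent}(\pi\mid\mathbf Y)\ge E\log\frac{\mathcal Z(wW)}{\mathcal Z(w)\mu(\pi)W(\pi)}\ge E\log\frac{\mathcal Z(wW)}{(wW)(\pi)}-3\eta p-o(p). \tag{13}$$

The sum $\mathcal Z(wW)$ includes imperfect matchings. We may therefore bound it by flipping open paths.

*Flipping paths.* Call a path *admissible* if it is as in Lemma 3. For any path $I$ that begins and ends with a forward arc, put

$$L_I=1_{\mathcal A_I}\frac{e^{G(I)/2}}{\omega(I)}=\frac{1_{\mathcal A_I}}{P^\circ(\mathcal A_I)}\prod_{e\in I}\frac{W_e^{\epsilon_e/2}}{\beta_e}.$$

The equality follows from (9). Thus $L_I$ is a probability density with respect to $P^\circ$. Under the law it defines, the scores are independent with their tilted densities.

For admissible $J$, define

$$f_J=\tau p\,\nu(J)\,L_J\,1\{|G(I)|\le2\zeta\ell\text{ for all subpaths }I\text{ of }J\}.$$

By (10), $f_J\le Ke^{-\alpha\ell}$.

If $f_J>0$, then $\pi\triangle J$ is a matching with one edge fewer than $\pi$. On $J$ we have $\eta^2w_e/v_e\in[1-\eta,\,1+\eta e^{\zeta\ell}]$. For large $\ell$, flipping $J$ therefore multiplies the weight $wW$ of the matching by at least

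$$\tfrac12\eta^2e^{G(J)}\ge\tfrac12e^{-10\zeta\ell}\ge f_J.$$

Vertex-disjoint paths can be flipped together, and different families give different matchings. So $\mathcal Z(wW)/(wW)(\pi)\ge\Psi(1)$, where $\Psi(t)$ is the sum of $\prod_J(tf_J)$ over vertex-disjoint families.

Write $J\sim J'$ when two paths share a vertex, including when $J=J'$. Choose a family with probability proportional to its term in $\Psi(t)$. It contains $J'$ with probability at most $tf_{J'}$. Hence $\Psi'(t)/\Psi(t)\ge\sum_Jf_J(1-t\sum_{J'\sim J}f_{J'})$, and integration gives

$$\log\frac{\mathcal Z(wW)}{(wW)(\pi)}\ge\sum_Jf_J-\sum_{J\sim J'}f_Jf_{J'}. \tag{14}$$

*The two moments.* Each term in (14) is a bounded function on a connected subgraph with at most $2\ell$ edges, all with $v_e\ge e^{-\zeta\ell}$. All but $o(p)$ of these subgraphs are trees. We may thus compute expectations under $P^\circ$, at a total cost of $o(p)$.

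Under the density $L_J$, the indicator in $f_J$ equals one with probability at least $\frac12$ for large $\ell$. This follows from (10), (L3) and Kolmogorov's maximal inequality. Therefore

$$\sum_JE^\circ f_J\ge c\tau p/2.$$

Suppose that $J\sim J'$, that $J\cup J'$ is a tree, and that $\mathcal A_J\cap\mathcal A_{J'}$ is possible. Every vertex of either path lies on one of that path's forward arcs. So the intersection of the paths is a common directed subpath $I$ that begins and ends with a forward arc.

The Markov property gives $P^\circ(\mathcal A_J\cap\mathcal A_{J'})=P^\circ(\mathcal A_J)P^\circ(\mathcal A_{J'})/P^\circ(\mathcal A_I)$. Integrating out the scores outside $I$ yields

$$E^\circ[L_JL_{J'};\,G(I)\le2\zeta\ell]=E^\circ[L_I^2;\,G(I)\le2\zeta\ell]\le e^{\zeta\ell}/\omega(I).$$

Each $J$ has at most $\ell^2$ subpaths $I$. By stationarity and (10), the paths $J'$ containing $I$ have total mass at most $\ell\nu(I)\le\ell K\omega(I)e^{\zeta\ell}/p$. For large $\ell$, we conclude that

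$$\sum_{J\sim J'}E^\circ f_Jf_{J'}\le K\ell^3e^{2\zeta\ell}\tau^2p\le c\tau p/4.$$

*Conclusion.* Inequalities (13) and (14) now give

$$\operatorname{Ent}(\pi\mid\mathbf Y)\ge(c\tau/4-3\eta)p-o(p).$$

The coefficient is positive for a large fixed $\ell$. By Fano's inequality, an estimator with expected error fraction $\delta$ forces $\operatorname{Ent}(\pi\mid\mathbf Y)\le p[h(\delta)+\delta\log\Delta]$, where $h$ is the binary entropy. So $\delta$ is bounded away from zero along the subsequence. ∎

**Corollary:** Assume (A1)–(A3), with the equations known. Suppose every gene has $d\ge2$ regulators and $d$ targets, and $\beta_j=\beta$. Give prior weight $1$ to the edges of one reference orientation, and a fixed weight $a>1/d$ to all other edges. Recovery is possible if

$$\frac{\beta^2}{\sqrt a}+\beta\sqrt{(d-1)\Big(1-\frac1{ad}\Big)}<1, \tag{15}$$

and impossible if the left side exceeds one. For the uniform prior $a=1$, the threshold is $d\beta^2=1$.

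**Proof of the Corollary:** Let $y$ equal $(d-1)/(ad^2-1)$ on the reference edges and $(ad-1)/(ad^2-1)$ elsewhere. Then $y$ is doubly stochastic, and $y_e(1-y_e)$ is proportional to $a_e$. So $y$ is a stationary point of $\mathcal F(y)=\sum_e y_e\log a_e+S(y)$ on the doubly stochastic arrays.

By (6) and the permanent inequality, $\mathcal F(q)\ge\log\operatorname{per}(a_e)-o(p)\ge\mathcal F(y)-o(p)$. The difference $\mathcal F(y)-\mathcal F(q)$ is half the sum, over vertices $u$, of the gap at $q_u$ between $s$ and its tangent plane at $y_u$. By the Hessian calculation in Lemma 1, this gap vanishes only at $y_u$. Hence $\sum_e|q_e-y_e|=o(p)$.

Let $\omega_0$ and $\omega_1$ be the weights computed from $y$ on the reference edges and on the others. The Perron root $\rho$ of the resulting non-backtracking matrix solves

$$\rho^2=(d-1)\omega_1\rho+d\,\omega_0\omega_1.$$

The left side of (15) equals $d\,\omega_0\omega_1+(d-1)\omega_1$, so it lies on the same side of one as $\rho$.

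On $K$-spread circulations, replacing $q$ by $y$ changes $\Phi$ by $o(1)$, by the moment bounds stated before Lemma 3. Thus $\rho^*\le\rho$, and part (i) applies when $\rho<1$.

Now let $\rho>1$. The left and right Perron vectors depend only on the type of edge. So the Perron circulation is spread with respect to $y$, and has $\Phi=\log\rho$. Lemma 3 and part (ii) use only three properties of $q$: that it is doubly stochastic, inequality (7), and Theorem 2. All three hold for $y$, because $y$ is bounded away from zero and one and $\sum_e|q_e-y_e|=o(p)$. Recovery is therefore impossible. ∎
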